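# Lower Bounds for Network Decomposition and Multicommodity Flow with Excluded Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein, Plotkin, and Rao decompose a graph with no $K_{r,r}$ minor by repeatedly cutting along every $\delta$th level of a breadth-first search. They deduce that the min-cut max-flow ratio for $k$ commodities is $O(r^3\log k)$. We prove a tight lower bound for each of these two results.

First, suppose that their procedure runs for at most $\delta/2$ rounds, all with the same $\delta$. On some graph of treewidth less than $r$, every choice of roots and offsets either leaves a component of weak diameter more than $\Delta$ or deletes an $\Omega(\min\{1,r^2/\Delta\})$ fraction of the edges. The known quadratic analysis of the procedure is therefore optimal.

Second, for every fixed $\varepsilon>0$ and all $r,k$ with $(\log k)^{1+\varepsilon}\le r\le k$, we construct a network of treewidth less than $r$, with at most $k$ commodities, whose ratio is $\Omega(\sqrt{\log r\log k})$. This matches the known upper bound. In this range the worst-case ratio for graphs with no $K_{r,r}$ minor is thus determined up to a constant factor.

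## 1 Introduction

In the concurrent flow problem, $k$ commodities share a capacitated network, and we seek the largest fraction of all demands that can be shipped at once. Every cut bounds this fraction from above. The *min-cut max-flow ratio* is the factor by which the best such bound exceeds the truth. In general graphs its worst value is $\Theta(\log k)$ [16, 17, 4].

Klein, Plotkin, and Rao [12] showed that an excluded minor helps. With no $K_{r,r}$ minor, the ratio is $O(r^3)$ for uniform demands and $O(r^3\log k)$ for arbitrary demands. The factor $r^3$ was lowered to $r^2$ by Fakcharoenphol and Talwar [8], to $r$ by Abraham, Gavoille, Gupta, Neiman, and Talwar [2], and to $\log r$ by Conroy and Filtser [7]. An expander on $r$ nodes shows that the last bound is optimal for uniform demands.

For arbitrary demands, Rao [20] replaced the logarithm by its square root. The measured descent theorem of Krauthgamer, Lee, Mendel, and Naor [13], combined with [7], gives $O(\sqrt{\log r\log k})$. The best published lower bound that we know of is the expander bound $\Omega(\log r)$, which matches only when $r$ is polynomial in $k$. At the other extreme, Gupta, Newman, Rabinovich, and Sinclair [9] conjectured that the ratio is bounded when $r$ is fixed. Recent preprints [19] announce this for planar graphs and for bounded treewidth.

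We show that $\sqrt{\log r\log k}$ is the correct order throughout the range $(\log k)^{1+\varepsilon}\le r\le k$. For example, when $r=\log^2k$ the ratio is $O(\log\log k)$ for uniform demands, but can be as large as $\sqrt{\log k\log\log k}$ for arbitrary demands.

The closest earlier construction is the *diamondfold* of Lee and Sidiropoulos [15], in which copies of a square are glued recursively along grid lines. It gives $n$-point doubling metrics of $L_1$ distortion $\Omega(\sqrt{\log n/\log\log n})$. Naor and Young [18] reached $\Omega(\sqrt{\log n})$ using the Heisenberg group. Diamondfolds have large treewidth, as noted in [1].

We borrow four ideas. The glued squares come from [15]. The study of a cut through its restrictions to lines comes from [6, 14, 15]. Placing an expander at every scale is due to Jaffe, Lee, and Moharrami [11], who showed in this way that measured descent is tight for Euclidean distortion. Portals were introduced by Arora [3] and used by Talwar [22] to bound treewidth. We add a way to glue the squares along an expander, and an estimate on cuts that loses only a constant factor.

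Our other result concerns the decomposition procedure of [12] itself. Each round deletes the edges at every $\delta$th level of a breadth-first search in each component. It is known that $O(r)$ rounds give weak diameter $O(r\delta)$ [8, 10]. Weak diameter $\Delta$ therefore costs an $O(r^2/\Delta)$ fraction of the edges. The improvements in [2, 7] use other algorithms, which leaves open whether better roots, better offsets, or extra rounds would let the original procedure do as well.

We show that they would not, provided that all rounds use the same $\delta$ and there are at most $\delta/2$ of them. (With more rounds, the guarantee of [12] allows over half of the edges to be deleted.) If $t\le\Delta/r$ rounds use different prescribed values $\delta_1,\dots,\delta_t$, we show that the guarantee $\sum_i1/\delta_i$ must still be $\Omega(r\log r/\Delta)$. A limitation of the procedure for directed graphs appears in [21].

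## 2 Preliminaries

Graphs are undirected, and $\log$ has base 2. For a node set $U$, let $C(U)$ be the capacity of the edges leaving $U$, and let $D(U)$ be the demand that $U$ separates. As in [12], $\mathcal S^*$ is the minimum of $C(U)/D(U)$, and $z^*$ is the maximum throughput. For any nonnegative edge lengths, weak duality gives

$$z^*\sum_{\text{commodities}}\text{demand}\cdot\text{distance}\ \le\ \sum_{\text{edges}}\text{capacity}\cdot\text{length}.\tag{1}$$

We allow parallel edges and rational demands; merging and scaling remove both. The *weak diameter* of a node set is its diameter in the original graph. A graph of treewidth less than $r$ has no $K_{r,r}$ minor.

The following upper bound is known. We use it only to conclude that our lower bound is tight.

**Theorem 2.1 ([7, 13])** For $r,k\ge2$, every instance with $k$ commodities in a graph with no $K_{r,r}$ minor has $\mathcal S^*/z^*=O(\sqrt{\log r\log k})$.

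Indeed, the metric on the terminals has padding parameter $O(\log r)$ by [7, Theorem 2]. It therefore has Euclidean distortion $O(\sqrt{\log r\log k})$ by [13, Theorem 1.4]. The coordinates of that embedding are scaled distances to subsets, so it extends to all nodes with the same Lipschitz bound. The rounding of [4, 17] then produces a cut.

We also need expanders. There is a constant $\eta>0$ such that, for every large even $N$, some simple cubic graph $H$ on $N$ nodes has at least $\eta\min\{|W|,N-|W|\}$ edges leaving each node set $W$ [5].

An edge of $H$ touches, or is joined by an edge to, at most 12 other edges. We can thus greedily color the edges with colors $0,\dots,12$ so that each color class is a matching and every path of three edges has three distinct colors.

## 3 Glued Sheets and the Min-Cut Max-Flow Ratio

Fix an integer $s\ge1$ and a colored expander $H$ on $N$ nodes. Set

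$$L=\log N,\qquad b=1500\lceil L\rceil,\qquad h_j=3s\,b^{\,s-j}\ \ (0\le j\le s),\qquad n=h_0 .$$

We take $N$ large enough that $L\ge12$ and $N\ge8b^2$. Implicit constants do not depend on $s$ or $N$.

The integer grid divides $Q=[0,n]^2$ into open unit squares, called *pixels*, and open unit segments, called *sides*. A *sheet* is the graph that has a node for each pixel and each side, and that joins each pixel to its four sides by edges of capacity 1.

The grid of spacing $h_j$ divides $Q$ into *$j$-cells*. A *wall* is a horizontal or vertical line meeting $Q$ whose coordinate is a multiple of $h_s$. Its *level* is the least $j$ such that this coordinate is a multiple of $h_j$. A wall of level $j\ge1$ with coordinate $ih_j$ has *color* $i\bmod 13$. The multiples of $h_j/s$ divide each wall of level $j$ into segments called *portals*.

**Definition 3.1** The network $G$ is formed from one sheet for each $\omega\in V(H)^s$. Side $e$ of sheet $\omega$ is identified with side $e'$ of sheet $\omega'$ when $e$ and $e'$ lie in the same portal of a wall, of level $j$ say, and either $j=0$ or both of the following hold:

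1. $\omega_i=\omega'_i$ for all $i<j$;
2. $\omega_j$ and $\omega'_j$ are equal, or are joined in $H$ by an edge with the color of the wall.

This is an equivalence relation, since each color class is a matching. All edges are kept. We write $[\omega,p]$ for the node that comes from the pixel or side $p$ of sheet $\omega$.

We now specify the commodities. For $1\le j\le s$, let $X_j$ be the set of pixels that lie both in the middle ninth of their $j$-cell and in the middle ninth of their $(j-1)$-cell. Then $|X_j|=n^2/81$. For each $p\in X_j$ and each ordered pair $\omega,\omega'$ that differ exactly in coordinate $j$, there is a commodity between $[\omega,p]$ and $[\omega',p]$ with demand $1/(Nh_j)$.

**Lemma 3.2** There are at most $N^{4s}$ commodities, and $G$ has treewidth less than $sN^2$.

*Proof:* The number of commodities is at most $sn^2N^{s+1}=9s^3b^{2s}N^{s+1}\le N^{4s}$.

A *$j$-tile* is a pair $(R,\alpha)$, where $R$ is a $j$-cell and $\alpha\in V(H)^j$. Its *rim* consists of the nodes $[\omega,e]$ such that $e$ is on the boundary of $R$ and $\omega$ extends $\alpha$. Such a side $e$ lies on a wall of level at most $j$, so the node is determined by $\alpha$ and the portal of $e$. These portals have length at least $h_j/s$. Hence a rim has at most $4(s+1)\le8s$ nodes.

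The tiles form a tree, in which the $Nb^2$ children of $(R,\alpha)$ are obtained by subdividing $R$ and extending $\alpha$. For $j<s$, the bag of a $j$-tile is the union of the rims of its children. An $s$-tile lies in a single sheet. We replace it by a path of bags, one for each row of its pixels. Each of these bags holds the rim of the tile and the pixels and sides of that row. All bags have at most $8sNb^2\le sN^2$ nodes, and every edge lies in a row bag.

It remains to check that the bags containing a given node are connected. A node that is not on a wall lies in one row bag or in two consecutive ones. Let $v$ be on a wall of level $j$, and suppose that $v$ is in a bag of an $i$-tile. Then $i\ge j-1$.

If $i\ge j$, the wall misses the interior of every $i$-cell. So $v$ is on the rim of the tile, and hence in the bag of its parent, if it has one. If $i=j-1$, the tile is determined by $v$. This is because the portal of $v$ lies in a single $(j-1)$-cell, and the identification preserves $\omega_1,\dots,\omega_{j-1}$. ∎

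**Lemma 3.3** $z^*=O(1/(sL))$.

*Proof:* Place each node on a wall at the midpoint of its portal. Place every other node at the center of its pixel or side. Let the length of an edge be the $\ell_\infty$ distance between its ends.

A sheet has $4n^2$ edges. Those not incident to a wall have length $1/2$. At most $4n^2/h_j$ are incident to walls of level $j$, and each of these has length at most $h_j/(2s)$. So the right side of (1) is at most

$$N^s\left(2n^2+(s+1)\frac{2n^2}{s}\right)\le6n^2N^s .$$

Consider a commodity with data $j,p,\omega,\omega'$, and let $d$ be the distance from $\omega_j$ to $\omega'_j$ in $H$. We claim that every path between its terminals has length at least $h_j\min\{b/3,\lfloor d/3\rfloor\}$. If the path visits a wall of level less than $j$, its length is at least $h_{j-1}/3=bh_j/3$, by the definition of $X_j$.

Otherwise, follow the $j$th sheet coordinate of the pixels on the path. It changes only at a wall of level $j$, where it moves along an edge of $H$ with the color of that wall. It thus traces a walk from $\omega_j$ to $\omega'_j$. Some subsequence of the steps of this walk forms a simple path with at least $d$ edges, and we take $\lfloor d/3\rfloor$ successive triples of these edges.

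Each triple has three colors, so it is traversed at three different walls of level $j$. Two of these walls are parallel, and hence at least $h_j$ apart. Different triples use disjoint portions of the path in $G$, which proves the claim.

Fewer than $3N/8$ nodes of $H$ are within distance $L-3$ of $\omega_j$. For every other choice of $\omega'_j$, the terminals are at distance at least $h_jL/6$. The sum on the left of (1) is therefore at least

$$s\cdot N^s\cdot\frac{n^2}{81}\cdot\frac12\cdot\frac L6 ,$$

and the lemma follows. ∎

In the next section we show that $\mathcal S^*=\Omega(1/\sqrt s)$ (Theorem 4.1). Together with Lemma 3.3, this gives

$$\mathcal S^*/z^*=\Omega(\sqrt s\,\log N).\tag{2}$$

It remains to choose the parameters.

**Theorem 3.4** For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $r\ge2$ and $(\log k)^{1+\varepsilon}\le r\le k$, then some instance with at most $k$ commodities, in a graph of treewidth less than $r$, has
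$$\mathcal S^*/z^*\ge c_\varepsilon\sqrt{\log r\log k}.$$
In this range the worst-case ratio for graphs with no $K_{r,r}$ minor is therefore $\Theta_\varepsilon(\sqrt{\log r\log k})$.

*Proof:* We may assume that $\varepsilon\le1$. Let $N$ be the largest even integer that is at most $r^{\varepsilon/4}$. If $N$ is too small for the construction, then $r$ and $k$ are bounded in terms of $\varepsilon$, and a single edge with one commodity suffices.

Otherwise let $s=\lfloor\log k/(4\log N)\rfloor$. This is at least 1, since $N^4\le r\le k$. We have $N^{4s}\le k$ and $sN^2\le r^{1/(1+\varepsilon)}r^{\varepsilon/2}\le r$. So Lemma 3.2 gives the required bounds on commodities and treewidth. By (2), the ratio is $\Omega(\sqrt{\log N\log k})$. The last assertion follows from Theorem 2.1. ∎

## 4 Proof of the main cut theorem

In this section we prove the estimate used in (2).

**Theorem 4.1** Every node set $U$ of $G$ satisfies $D(U)=O(\sqrt s)\,C(U)$.

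Fix $U$. Let $c_\omega$ be the number of cut edges in sheet $\omega$, so that $C(U)=\sum_\omega c_\omega$. Define $f_\omega:Q\to\{0,1\}$ to be 1 on the pixel or side $p$ if $[\omega,p]\in U$, and 0 elsewhere. We identify the directions of lines with $[0,\pi)$ and give them Lebesgue measure.

The argument has two parts. We first show that a cut has few short reversals along lines, even when all scales are counted together. We then show that two sheets that agree on a grid need many such reversals in order to disagree inside its squares.

**Definition 4.2** A direction is *$j$-pinched* at $x\in Q$ in sheet $\omega$ if the line through $x$ in that direction contains, on each side of $x$ and within distance $13\Lambda h_j$, a point of $Q$ where $f_\omega$ differs from $f_\omega(x)$. Here $\Lambda=390$. Let $P_{\omega,j}(x)$ be the measure of these directions.

**Lemma 4.3** For every $\omega$,
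$$\sum_{j=1}^s\frac1{h_j}\int_QP_{\omega,j}(x)\,dx=O(c_\omega).$$

*Proof:* Fix a direction, and a line in that direction that avoids the integer points. Inside $Q$ the line passes alternately through sides and pixels. Divide it into maximal intervals on which $f_\omega$ is constant.

If such an interval $I$ contains a point at which the direction is $j$-pinched, then $|I|\le26\Lambda h_j$. The $h_j$ form a geometric sequence, so the sum of $|I|/h_j$ over all such $j$ is at most $52\Lambda$. Moreover, $f_\omega$ changes value at the forward end of $I$. This change occurs between a pixel and one of its sides, and we charge the sum to that cut edge. The line charges each edge at most once.

The lines of a given direction that meet a given side have measure at most 1. Integrating over lines and directions gives the bound $52\pi\Lambda c_\omega$. ∎

For the next lemma, let $\kappa=1/39$, so that $\Lambda=10/\kappa$. Let $\sigma$ be a $\{0,1\}$-valued step function on the four lines that bound $[0,1]^2$. Only its values within distance $\Lambda$ of the square will matter.

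Call a direction *matched* at $x\in[\kappa,1-\kappa]^2$ if the line through $x$ in that direction contains two points of the four lines that are on opposite sides of $x$, are within distance $\Lambda$ of $x$, and have the same value of $\sigma$.

**Lemma 4.4** Let $0<\xi\le1/10$. Let $Z$ be the set of points of $[\kappa,1-\kappa]^2$ at which the matched directions have measure at most $\xi$. If $Z$ is nonempty, then:

1. on one of the segments $\{0\}\times[-2,3]$ and $[-2,3]\times\{0\}$, the function $\sigma$ takes each value on a set of measure at least $\kappa/5$;
2. $Z$ has area $O(\xi)$.

*Proof:* Take $(t,y)\in Z$. Let $\Theta_+=[\pi/6,\pi/3]$ and $\Theta_-=[2\pi/3,5\pi/6]$. A line through $(t,y)$ with direction $\theta\in\Theta_+\cup\Theta_-$ meets all four lines within distance 2, two of them on each side. Let $\lambda(\theta)$ and $\beta(\theta)$ be the values of $\sigma$ where it meets the left line and the bottom line.

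If $\theta$ is not matched, then crossings on opposite sides have different values, and so crossings on the same side have equal values. Thus $\lambda=\beta$ at the unmatched directions of $\Theta_+$, and $\lambda\ne\beta$ at those of $\Theta_-$.

Suppose that each of $\lambda$ and $\beta$ were constant outside a set of measure less than $1/5$. Since $\frac15+\frac15+\frac1{10}<\frac\pi6$, each arc would contain an unmatched direction at which both functions take their constant values. The two constants would then be both equal and different.

So one of the two functions takes each value on a set of measure at least $1/5$. By reflecting in the diagonal, we may assume that it is $\lambda$. The map $\theta\mapsto y-t\tan\theta$ sends $\Theta_+\cup\Theta_-$ injectively into $J=[-2,3]$, and its derivative is at least $\kappa$ in absolute value. This proves part 1.

For part 2, put $A(w)=\sigma(0,w)$ and
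$$\varphi(u)=\int_J|A(w+u)-A(w)|\,dw .$$
The function $\varphi$ is continuous, and $\varphi(0)=0$. By part 1,
$$\int_{-5}^5\varphi(u)\,du\ \ge\ \int_J\int_J|A(w')-A(w)|\,dw'\,dw\ \ge\ 2(\kappa/5)^2 .$$
So $\varphi$ reaches the value $\gamma=\kappa^2/125$ somewhere in $[-5,5]$.

Now fix any $t$ for which $Y=\{y:(t,y)\in Z\}$ is nonempty, and fix $y_0\in Y$. Let $T=(Y-y_0)/(1-t)$. This is a subset of $[-1/\kappa,1/\kappa]$ of measure at least $|Y|$. We show that every element $g=(y-y_0)/(1-t)$ of $T$ is nearly a period of $A$.

For $w\in[-7,8]$, define $q$ by $y_0=(1-t)w+tq$. Then $y=(1-t)(w+g)+tq$. So $(t,y_0)$ lies between $(0,w)$ and $(1,q)$, and $(t,y)$ lies between $(0,w+g)$ and $(1,q)$. In both cases the two ends are within distance $8/\kappa+2\le\Lambda$ of the middle point. If neither direction is matched, then $A(w)$ and $A(w+g)$ both differ from $\sigma(1,q)$, and so they are equal.

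As either line turns about its middle point, its left end moves at speed at most $\Lambda^2/\kappa$. Hence
$$\int_{-7}^8|A(w+g)-A(w)|\,dw\ \le\ \xi',\qquad\text{where }\xi'=2\Lambda^2\xi/\kappa .$$
When $|u|\le5$ we have $J+u\subseteq[-7,8]$, and therefore $|\varphi(u+g)-\varphi(u)|\le\xi'$.

For each integer $i$ with $0\le i\le\gamma/(3\xi')$, continuity gives a point $u_i\in[-5,5]$ with $\varphi(u_i)=3i\xi'$. On the set $u_i+T$, the function $\varphi$ is within $\xi'$ of $3i\xi'$, so these sets are disjoint. There are at least $\gamma/(3\xi')$ of them, and they all lie in an interval of length $10+2/\kappa$. It follows that $|Y|\le|T|=O(\xi)$. Integrating over $t$ proves part 2. ∎

We now apply this lemma to neighboring sheets. Call $\omega$ and $\omega'$ *$j$-neighbors* if they differ only in coordinate $j$ and $\omega_j\omega'_j$ is an edge of $H$.

**Lemma 4.5** If $\omega$ and $\omega'$ are $j$-neighbors and $0<\xi\le1/10$, then the number of pixels of $X_j$ on which $f_\omega\ne f_{\omega'}$ is at most
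$$O(\xi h_jc_\omega)+\frac1\xi\int_Q\bigl(P_{\omega,j}+P_{\omega',j}\bigr).$$

*Proof:* We bound the area of these pixels. The points where $P_{\omega,j}+P_{\omega',j}>\xi$ are accounted for by the second term. Let $E$ be the set of the remaining points.

Let $a$ be the color of $\omega_j\omega'_j$. Consider the walls with coordinate $ih_j$, where $i\equiv a\pmod{13}$. Each of them either has level $j$ and color $a$, or has level less than $j$. By Definition 3.1, $f_\omega$ and $f_{\omega'}$ have a common restriction $\sigma$ to these walls.

The walls form a grid of squares of side $m=13h_j$. Let $R$ be a square that meets $E$. Points of $X_j$ are at distance at least $h_j/3=\kappa m$ from the grid. They are also at distance at least $bh_j/3>(\Lambda+1)m$ from the boundary of $Q$. So Lemma 4.4 applies to $R$ after rescaling.

At a point $x\in E\cap R$, the common value at the two ends of a matched direction differs from one of $f_\omega(x)$ and $f_{\omega'}(x)$. That direction is therefore $j$-pinched in one of the two sheets. Hence $x\in Z$. By part 2 of Lemma 4.4, $E\cap R$ has area $O(\xi m^2)$.

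It remains to count such squares $R$. By part 1, a segment of length $5m$ along a wall of $R$, say the left wall, contains $\mu=\lceil\kappa m/5\rceil$ sides of each value. Pair the sides of value 0 with those of value 1. Join the $i$th pair by the following path in sheet $\omega$: go right along the row of the first side to the $i$th column of pixels, follow that column to the row of the second side, and go back to the wall.

These $\mu$ paths are edge-disjoint, and each contains a cut edge. They lie in the $5\times5$ block of squares centered at $R$. So at most $25c_\omega/\mu$ squares meet $E$, and $E$ has area $O(\xi mc_\omega)$. ∎

We can now finish the proof. Fix $j$, a pixel $p\in X_j$, and all sheet coordinates except the $j$th. Let $W$ be the set of values of $\omega_j$ for which $[\omega,p]\in U$. The corresponding commodities contribute $2|W|(N-|W|)/(Nh_j)$ to $D(U)$. This is at most $2/(\eta h_j)$ times the number of edges of $H$ leaving $W$. Hence
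$$D(U)\le\frac2\eta\sum_{j=1}^s\frac1{h_j}\sum_{j\text{-neighbors }\{\omega,\omega'\}}\bigl|\{p\in X_j: f_\omega\ne f_{\omega'}\text{ on }p\}\bigr| .$$
Each sheet has three $j$-neighbors for each $j$. Lemmas 4.5 and 4.3 therefore give
$$D(U)=O\!\left(s\xi+\frac1\xi\right)\sum_\omega c_\omega .$$
Taking $\xi=1/(10\sqrt s)$ proves Theorem 4.1. ∎

## 5 Lower bounds for the decomposition procedure

In this section all edges have unit length. To *chop* a connected graph with *width* $\delta$, we choose a root and an offset $a$. We then delete all edges between breadth-first levels $i$ and $i+1$, for every $i\equiv a\pmod\delta$.

Fix an integer target $\Delta\ge1$. In a *run* with widths $\delta_1,\dots,\delta_t$, round $i$ chops with width $\delta_i$ every current component of weak diameter more than $\Delta$. It may chop the other components or leave them alone. Roots and offsets may be chosen separately for each component, with full knowledge of the graph. The procedure of [12] is a run with equal widths.

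**Theorem 5.1** For all $r\ge10$, $\delta\ge2$, and $\Delta\ge1$, there is a connected graph of treewidth less than $r$ with the following property. Every run of at most $\delta/2$ rounds, all of width $\delta$, either leaves a component of weak diameter more than $\Delta$ or deletes an $\Omega(\min\{1,r^2/\Delta\})$ fraction of the edges.

We need one graph for large widths and another for small widths. Both use the following device to make the choice of roots and offsets irrelevant.

Given a connected graph $A$ with a distinguished node, its *apex*, we form its *$\delta$-star*. Take a new center. For each $\ell=1,\dots,\delta$, attach two copies of $A$, joining the apex of each to the center by a path of length $\ell$. A copy of $A$ together with its path, excluding the center, is a *branch*.

During a run, call a connected subgraph $B$ *intact* if none of its edges has been deleted, and no two of its nodes are joined by a path of surviving edges outside $E(B)$. Any root in the component of $B$ then reaches $B$ through a single node $u$. On $B$, the breadth-first level equals the distance in $B$ from $u$, plus a constant.

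If $B$ is a $\delta$-star, we call the branch containing $u$, if there is one, *spoiled*. The search enters every other copy of $A$ through its apex. For each residue modulo $\delta$, at least one unspoiled apex has its level in that residue class.

**Lemma 5.2** Let $d$ and $\tau$ be positive integers with $d\tau>\Delta$ and $t\le\tau$. Suppose that exactly $\nu$ of the widths $\delta_1,\dots,\delta_t$ are less than $2\tau$. Then there is a connected graph of treewidth less than $(\nu+2)(d+2)$ on which every run with these widths leaves a component of weak diameter at least $d\tau$.

*Proof:* Call round $i$ *narrow* if $\delta_i<2\tau$. Let $B_{t+1}$ be a path of length $d\tau$, whose nodes have *positions* $0,\dots,d\tau$. For $i=t,\dots,1$ we build a graph $B_i$. Its nodes also have positions in this range, and positions differ by at most 1 along each edge.

The *core* $M_i$ consists of a copy of $B_{i+1}$, new *hubs* $y_0,\dots,y_d$ at positions $0,\tau,\dots,d\tau$, and connections between the hubs and the copy. To *link* a node at position $x$ means to join it to $y_{\lfloor x/\tau\rfloor}$ by a new path of length $\tau$. The connections are as follows.

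1. If $i=t$ or round $i$ is narrow, link every node of $B_{i+1}$.
2. Otherwise, link only the nodes of $B_{i+1}$ that lie outside its copies of $M_{i+1}$. In addition, join each $y_j$ by one edge to the $j$th hub of every one of these copies.

Add an apex at position 0, and join it to each hub by a new path of length $d\tau$. Let $B_i$ be the $\delta_i$-star of the resulting graph, with its center at position 0. Every new path is at least as long as the difference between the positions of its ends. So the positions extend to all new nodes.

By induction, every node of $M_i$ is within distance $\tau+t-i<2\tau$ of a hub in $M_i$. The reason is that a step of the second kind increases this distance by only 1.

We claim that in any run on $B_1$, some copy of $B_i$ is intact after $i-1$ rounds. This holds for $i=1$. Suppose it holds for some $i\le t$. The intact copy contains positions 0 and $d\tau$, so its component is chopped in round $i$. In an unspoiled branch, all hubs are on one level. Choose an unspoiled branch in which that level is congruent to the offset. All edges of its core that are incident to hubs are then deleted.

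No edge of the copy of $B_{i+1}$ in this core is deleted. In case 1, the copy lies in a single level. In case 2, it lies in the $2\tau-1<\delta_i$ levels that follow the hubs. The surviving parts of the links hang from single nodes, so the copy is intact. This proves the claim. For $i=t+1$ it gives a component of weak diameter at least $d\tau$.

To bound the treewidth, we maintain a tree decomposition of $M_i$ in which some bag contains all the hubs. A link can be treated as an edge and subdivided later, which requires only bags of size 3. For $M_t$, bags of size $d+3$ suffice.

The edges of $B_i$ outside its cores form a tree. Decompose this tree into bags of size at most 2. Add the hubs of each branch to all the bags of that branch, and attach the decompositions of the cores. This decomposes $B_i$, and the new *outer* bags have size at most $d+3$.

To pass to $M_{i-1}$, add its $d+1$ hubs to all bags in case 1, and only to the outer bags in case 2. No bag ever has more than $2d+4+\nu(d+1)\le(\nu+2)(d+2)$ nodes. ∎

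**Lemma 5.3** For all positive integers $q$ and $\delta$, there is a connected graph of treewidth at most $q+1$ with the following property. Every run with all widths equal to $\delta$ that leaves only components of weak diameter at most $\Delta$ deletes at least a $\frac14(1-e^{-q/(2\delta)})$ fraction of the edges.

*Proof:* Let $F_0$ be a path of length $\Delta+1$ with one end marked. To form $F_{i+1}$, join a new apex to every node of $F_i$ by a separate path of length $\Delta+\delta$, and take the $\delta$-star. Each step raises the treewidth by at most 1, and the ends of every copy of $F_0$ stay at distance $\Delta+1$. Finally, attach equally many pendant edges to all marked nodes of $F_q$, enough to make up at least half of all edges.

An intact copy of $F_{i+1}$ must be chopped, since its weak diameter exceeds $\Delta$. In each unspoiled branch, the copy of $F_i$ lies in a single level, and every path from it to the apex loses an edge. So that copy is intact after the round. Call the branch *hit* if this level is congruent to the offset. After the round, no pendant edge of a hit branch survives. Among the $2\delta$ branches, at most one is spoiled and at least one is hit.

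Choose a uniformly random marked node by choosing a random branch in each of $q$ successive rounds. Stop following it at the first branch that is spoiled or hit. We stop with probability at least $1-(1-\frac1{2\delta})^q$. Given that we stop, the branch is hit with probability at least $1/2$. The pendant edges at these marked nodes give the stated bound. ∎

We now prove Theorem 5.1. If $\Delta<r\delta/12$, apply Lemma 5.2 with $t=\tau=\lfloor\delta/2\rfloor$, $\nu=0$, and $d=\lfloor r/2\rfloor-2$. The treewidth is less than $r$, and $d\tau\ge r\delta/12>\Delta$. No run of $t$ rounds reaches the target, and hence no shorter run does.

If $\Delta\ge r\delta/12$, apply Lemma 5.3 with $q=r-2$. Any run that reaches the target deletes a fraction $\Omega(\min\{1,r/\delta\})=\Omega(\min\{1,r^2/\Delta\})$ of the edges. ∎

With unequal widths, the averaging argument of [12] bounds the deleted fraction by $\sum_i1/\delta_i$. Lemma 5.2 also limits this guarantee.

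**Theorem 5.4** Let $r\ge10$ and $1\le t\le\Delta/r$. Suppose that on every connected graph of treewidth less than $r$, some run with widths $\delta_1,\dots,\delta_t$ leaves only components of weak diameter at most $\Delta$. Then
$$\sum_{i=1}^t\frac1{\delta_i}\ \ge\ \frac{r\ln(r/10)}{32\,\Delta}.$$

*Proof:* For each integer $d$ with $1\le d\le r/10$, let $\nu_d$ be the number of widths less than $4\Delta/d$. Put $\tau=\lfloor\Delta/d\rfloor+1$, so that $d\tau>\Delta$ and $t\le\tau\le2\Delta/d$. Lemma 5.2 forces $(\nu_d+2)(d+2)>r$. Hence $\nu_d>r/(3d)-2\ge r/(8d)$.

Round $i$ is counted in $\nu_d$ for at most $4\Delta/\delta_i$ values of $d$. Therefore
$$\sum_i\frac{4\Delta}{\delta_i}\ \ge\ \sum_d\nu_d\ \ge\ \frac r8\ln\frac r{10}.\qquad∎$$

We do not know whether unequal widths can attain the bound of Theorem 5.4. The worst-case min-cut max-flow ratio also remains undetermined for $r$ below the range of Theorem 3.4.
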